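# Well-Posed KKL Output Prediction for Non-Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the forecasting of the output of a smooth system of dimension $n$ on a compact invariant set. Janny, Andrieu, Nadri and Wolf showed that a Kazantzis-Kravaris/Luenberger (KKL) filter of dimension $2n+2$, closed by a continuous readout, can generate every output. Such a model may have several solutions from one latent state, so this does not imply that its forecasts are correct. We prove, with the same architecture and dimension, that the readout can be chosen to give unique solutions and uniformly convergent forecasts if and only if the past of the output determines its future. No forecasting method converges uniformly without this condition. The result needs no observability, and it covers systems for which no KKL readout is Lipschitz or even satisfies Osgood's condition.

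## I. Introduction

### A. Context

We study the output predictors of Janny, Andrieu, Nadri and Wolf [1], which work in two phases. A stable filter $\dot z=Az+by$ is first driven by the measurements. The measurement is then replaced by a readout $\psi(z)$, and the forecast is obtained by integrating $\dot z=Az+b\psi(z)$.

The main theorem of [1] gives such a model in dimension $2n+2$, with $\psi$ continuous. It rests on the theory of KKL observers [2], [3] and on the internal models of Marconi, Praly and Isidori [4]. The dimension of KKL observers was later reduced to $2n+1$ in [5].

These arguments show that the true output is produced by *one* solution of the autonomous model. Other solutions may start from the same state, and then even a perfect synchronization does not give a correct forecast.

The guarantees known to us avoid this difficulty through a Lipschitz readout. Its existence is derived from observability or regularity assumptions in [1, Proposition 2], [6] and [7], or from an embedding for generic observation functions in [8]. The recent forecast bounds for reservoir computers in [9] assume it. Linear readouts are studied in [10], where their values off the latent subspace are shown to decide stability.

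In this paper, we find the exact condition under which a KKL model forecasts correctly. There are three differences with the works above:

- The conclusion of [1, Theorem 1] is strengthened to uniqueness of solutions and convergence of forecasts, in the same dimension.
- Our condition is necessary and sufficient, and it concerns only the output signals.
- Uniqueness is obtained in cases where the Lipschitz and Osgood criteria fail for every choice of the filter.

### B. The output prediction problem

Consider the system
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ of class $C^\infty$, and let $X(x,t)$ be its flow. As in [1], $\mathcal O\subset\mathbb R^n$ is a nonempty compact set, invariant in both time directions. We denote by $Y_{\mathcal O}$ the set of outputs $t\mapsto h(X(x,t))$, $t\ge0$, with $x\in\mathcal O$.

A *forecasting rule* is any map that assigns to a record $y|_{[0,\ell]}$ a function $\hat y$ on $[\ell,\infty)$. It is **consistent** if, for every horizon $p>0$,
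$$\lim_{\ell\to\infty}\ \sup_{y\in Y_{\mathcal O}}\ \sup_{0\le t\le p}|\hat y(\ell+t)-y(\ell+t)|=0 .$$
Our question is: *when does a consistent rule exist, and can it then be realized by a KKL model?*

## II. Prediction via a well-posed generating model

### A. Output predictors and well-posedness

Let $G:\mathbb R^m\times\mathbb R\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R$ be continuous.

**Definition 1** ([1]). The pair $(G,\psi)$ is an **output predictor** for $Y_{\mathcal O}$ if:

- the solutions $Z(z_0,t,y)$ of $\dot z=G(z,y)$ satisfy $|Z(z_a,t,y)-Z(z_b,t,y)|\le ke^{-\alpha t}|z_a-z_b|$ for fixed $k,\alpha>0$;
- for each $y\in Y_{\mathcal O}$, the generating model
$$\dot z=G(z,\psi(z))\tag{2}$$
has a solution $z^y$ on $[0,\infty)$ with $\psi(z^y(t))=y(t)$.

The notation of [1] presumes that (2) has unique solutions, whereas the proof of its Theorem 1 yields the property just stated. We therefore separate the two notions.

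**Definition 2.** An output predictor is **well-posed** if:

- (W1) from every initial state, (2) has a unique maximal forward solution, defined on $[0,\infty)$;
- (W2) the trajectories $z^y$ can all be chosen in one compact set.

**Definition 3.** System (1) is **predictable** on $\mathcal O$ if, for all $x,x'\in\mathcal O$,
$$h(X(x,t))=h(X(x',t))\ \ \forall t\le0\quad\Longrightarrow\quad h(X(x,t))=h(X(x',t))\ \ \forall t\ge0 .$$

**Remark 1.** This is a classical notion of determinism for a signal; see [11] for discrete time. It holds for every backward distinguishable system. It also holds for every real-analytic system, observable or not, since the outputs are then analytic in time.

### B. Prediction based on a well-posed model

The forecast of a well-posed predictor is $\hat y(\ell+t)=\psi(\hat z(t))$, where $\hat z$ solves (2) from $Z(0,\ell,y)$. The next statement also allows an inexact readout $\psi_\theta$.

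**Proposition 1.**

1. *Let $(G,\psi)$ be a well-posed output predictor, and let $K$ be a compact set as in (W2). For all $p,\varepsilon>0$ there exist $\ell_0,\delta>0$ with the following property. Let $\psi_\theta$ be continuous, with $|\psi_\theta-\psi|\le\delta$ within distance $1$ of $K$. For $y\in Y_{\mathcal O}$ and $\ell\ge\ell_0$, every maximal solution $\hat z$ of $\dot z=G(z,\psi_\theta(z))$ from $Z(0,\ell,y)$ exists on $[0,p]$ and satisfies*
$$|\psi_\theta(\hat z(t))-y(\ell+t)|\le\varepsilon,\qquad 0\le t\le p .$$
*In particular, the forecast of $(G,\psi)$ is consistent.*
2. *If some forecasting rule is consistent, then (1) is predictable on $\mathcal O$.*

The proof is given in Appendix A.

## III. A solution via KKL

### A. KKL as a well-posed output predictor

For $\lambda\in(0,\infty)^m$, we take
$$G(z,y)=Az+by,\qquad A=-\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad b=(1,\dots,1)^\top ,$$
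and we define the KKL map and the latent set by
$$T(x)=\int_0^\infty e^{As}b\,h(X(x,-s))\,ds,\qquad K=T(\mathcal O).\tag{3}$$

An **exact readout** is a bounded continuous $\psi:\mathbb R^m\to\mathbb R$ with $\psi\circ T=h$ on $\mathcal O$. The curve $T(X(x,t))$ solves $\dot z=Az+bh(X(x,t))$. Hence every exact readout defines an output predictor satisfying (W2), and the issue is (W1).

**Theorem 1.** *There exists $c>0$ such that, for every $m\ge2n+2$ and almost every $\lambda\in(c,\infty)^m$, the pair $(A,b)$ is controllable, exact readouts exist, and the following are equivalent:*

1. *system (1) is predictable on $\mathcal O$;*
2. *there exists a consistent forecasting rule, of any kind;*
3. *for some exact readout $\psi$, the pair $(G,\psi)$ is a well-posed output predictor for $Y_{\mathcal O}$.*

*When these hold, every exact readout is a uniform limit of exact readouts that satisfy 3 and are $C^\infty$ outside $K$.*

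The existence of exact readouts is the content of [1, Theorem 1]. The equivalence and the last sentence are our contribution. They are proved in Appendix D.

**Remark 2.** The values of $\psi$ off $K$ matter. Take $h=0$, so that $K=\{0\}$. In controller canonical coordinates, an exact readout can make the last equation of (2) read $\dot\xi_m=|\xi_m|^{1/2}$ near the origin, and (W1) fails.

**Remark 3.** We obtain $\psi$ by a Baire argument, as in Orlicz's theorem on generic uniqueness [12]. The usual proof of that theorem approximates a continuous vector field by Lipschitz ones. This is not possible here, because the field is prescribed on $K$ and may fail to be Lipschitz there. Moreover, we can only change it along the direction $b$.

### B. Absence of spurious trajectories

No choice of $\psi$ off $K$ can remove a false solution that stays inside $K$. The next result shows that there is none. It needs no predictability, and it holds already in dimension $2n+1$.

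**Proposition 2.** *With the same $c$, let $m\ge2n+1$. For almost every $\lambda\in(c,\infty)^m$, exact readouts exist and the following holds. If $u$ is bounded and measurable, and a solution of $\dot z=Az+bu$ stays in $K$ on $[0,\tau]$, then there exists $x\in\mathcal O$ such that*
$$z(t)=T(X(x,t))\ \text{ on }[0,\tau],\qquad u(t)=h(X(x,t))\ \text{ a.e. on }[0,\tau].$$

The proof is given in Appendices B and C.

## IV. Consequence for learning $\psi$

In Deep KKL, the readout is a neural network $\psi_\theta$. The error analysis of [1, Proposition 3] requires a Lipschitz exact readout. For convergence, this requirement can be dropped.

**Corollary 1.** *Assume that (1) is predictable on $\mathcal O$, and fix $m=2n+2$ and $\lambda$ as in Theorem 1. For all $p,\varepsilon>0$ there exist a ReLU network $\psi_\theta$ and $\ell_0$ such that the forecast of $(G,\psi_\theta)$ has error at most $\varepsilon$ on $[\ell,\ell+p]$, for all $y\in Y_{\mathcal O}$ and $\ell\ge\ell_0$.*

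Indeed, ReLU networks with one hidden layer approximate any continuous function uniformly on compact sets [13]. It suffices to approximate the readout of Theorem 1 and apply Proposition 1. Thus one fixed filter serves for all accuracies and all horizons.

## V. Examples

Set $\beta(s)=e^{-1/s}$ for $s>0$ and $\beta(s)=0$ otherwise. In this section $A$ is any Hurwitz matrix of any size, $b$ is any vector, and $T$ is given by (3). The systems are cut off smoothly away from $\mathcal O$.

### A. A predictable system with no Lipschitz or Osgood readout

On $\mathcal O=[0,1]^2$, let
$$\dot x_1=x_1(1-x_1),\qquad\dot x_2=0,\qquad h(x)=x_1\beta(x_2)+x_2\,\beta(x_1-\tfrac12).$$
The output is constant if $x_1\in\{0,1\}$ or $x_2=0$. Otherwise its remote past is $\beta(x_2)/(1+ae^{-t})$ with $a=(1-x_1)/x_1$, which is nonconstant and determines $x$. So the system is predictable.

Let $\psi$ define a KKL output predictor satisfying (W2). For the output issued from $X(x,-\ell)$, the latent state at time $\ell$ tends to $T(x)$ as $\ell\to\infty$. Hence $\psi\circ T=h$ on $\mathcal O$.

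At $x=(\frac12+s,s^2)$, with $s>0$ small, we have $h(x)\ge s^2e^{-1/s}$ and
$$|T(x)|\le C\int_0^{1/2+s}\frac{h(\xi,s^2)}{\xi(1-\xi)}\,d\xi\le C's^4e^{-1/s}.$$
Since $T(0)=0$ and $h(0)=0$, the modulus of continuity of $\psi$ on $K$ satisfies $\omega(r)\ge c'r\log^2(1/r)$ for small $r$. Thus $\int_0dr/\omega(r)<\infty$, and the Lipschitz and Osgood conditions both fail. Theorem 1 nevertheless gives a well-posed predictor of dimension $6$.

### B. A system for which uniqueness always fails

Use polar coordinates $(1+\rho,\phi)$ on the annulus $0\le\rho\le1$, and let
$$\dot\rho=-\rho^2(1-\rho),\qquad\dot\phi=\rho+1-\cos\phi,\qquad h=\beta(-\cos\phi).$$
The point $x^*$ with $(\rho,\phi)=(0,\pi/2)$ has zero past output and nonzero future output.

Take $x$ with $0<\rho<1$, and let $y$ be its output. Then $\rho\to0$ and $\int^\infty\rho\,dt=\infty$, so $\phi\to\infty$. Hence $X(x,t_j)\to x^*$ for some $t_j\to\infty$.

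For any KKL output predictor, $z^y(t_j+t)\to T(X(x^*,t))$ locally uniformly. This limit solves (2), starts at $T(x^*)=0$, and has output $h(X(x^*,t))$. In particular $\psi(0)=0$, so $z\equiv0$ is a second solution. Therefore [1, Theorem 1] cannot be read as asserting uniqueness, even if (W2) is not required.

## VI. Conclusion

We have shown that a linear filter of dimension $2n+2$ with a static readout gives well-posed and consistent forecasts whenever any method is consistent. The poles are generic and sufficiently fast.

The construction of the readout is not explicit, and it gives no rate of convergence. We also leave open whether (W1) can always be achieved for predictable systems with $m=2n+1$. By Proposition 2, only solutions that leave $K$ remain to be excluded in that dimension.

## VII. Appendix

### A. Proof of Proposition 1

*Part 1.* Suppose that the statement fails along sequences $\ell_j\to\infty$ and $\delta_j\to0$, with outputs $y_j$ and solutions $\hat z_j$. Put $\zeta_j(t)=z^{y_j}(\ell_j+t)$. Since $z^{y_j}$ solves $\dot z=G(z,y_j)$, contraction and (W2) give $|\hat z_j(0)-\zeta_j(0)|\to0$.

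Let $p_j$ be the largest time in $[0,p]$ up to which $|\hat z_j-\zeta_j|\le1$. Stopped at $p_j$, both curves are uniformly bounded and uniformly Lipschitz. Along a subsequence, $p_j\to p_*$ and the stopped curves converge uniformly. On $[0,p_*]$, their limits solve (2) from the same point, so they coincide by (W1).

Hence $\sup_{[0,p_j]}|\hat z_j-\zeta_j|\to0$, which forces $p_j=p$ for large $j$. Uniform continuity of $\psi$ near $K$ then shows that the output error tends to zero, a contradiction.

*Part 2.* Suppose that $x,x'\in\mathcal O$ have the same past output, and outputs differing by $\Delta>0$ at a time $p>0$. The outputs issued from $X(x,-\ell)$ and $X(x',-\ell)$ agree on $[0,\ell]$. For every $\ell$, any rule errs by at least $\Delta/2$ on one of them at time $\ell+p$. ∎

### B. Choice of the poles

Multiplying $f$ and $h$ by a cutoff equal to $1$ near $\mathcal O$, we may assume that they have compact support. By Grönwall's inequality, there exists $c>0$ such that the $x$-derivatives of $h(X(x,t))$ up to order $r=(n+1)^2$ are $O(e^{c|t|})$, uniformly in $x$. For $\mu>c$, set
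$$T_\mu(x)=\int_0^\infty e^{-\mu s}h(X(x,-s))\,ds .$$
This function is analytic in $\mu$, and it is $C^r$ in $(\mu,x)$ together with all its $\mu$-derivatives. Moreover $T=(T_{\lambda_1},\dots,T_{\lambda_m})$ and
$$dT_\mu\, f=-\mu T_\mu+h .\tag{4}$$

The following dimension count is standard in KKL theory [3], [5], [7].

**Lemma 1.** *Let $m\ge2n+1$. For almost every $\lambda\in(c,\infty)^m$:*

- *(P1) $T(x)=T(x')$ if and only if $x$ and $x'$ have the same output for $t\le0$;*
- *(P2) for all $x$ and $\mu>c$, some row vector $q$ satisfies $q\,dT(x)=dT_\mu(x)$ and $qb=1$.*

*Proof.* Let $F(\mu,w)$ be one of the two functions
$$T_\mu(x)-T_\mu(x'),\quad w=(x,x')\in\mathbb R^{2n},\qquad\text{or}\qquad dT_\mu(x)v+a,\quad w=(x,(v,a))\in\mathbb R^n\times\mathbb S^n .$$
Suppose that $F(\cdot,w)$ vanishes at every $\lambda_i$ but not identically. By analyticity, there exist integers $k_i\ge0$ with
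$$\partial_\mu^{k_i}F(\lambda_i,w)=0\ne\partial_\mu^{k_i+1}F(\lambda_i,w),\qquad i=1,\dots,m .$$
For fixed $(k_i)$, these conditions define a $C^1$ manifold of dimension $2n<m$ in the variables $(\lambda,w)$. Its projection to $\mathbb R^m$ is a null set.

So, for almost every $\lambda$, vanishing at all $\lambda_i$ implies vanishing for all $\mu$. For the first function, injectivity of the Laplace transform gives (P1). For the second, we obtain $\ker[\,dT(x)\ \ b\,]\subset\ker[\,dT_\mu(x)\ \ 1\,]$, which gives (P2). ∎

We fix such a $\lambda$ with distinct entries, so that $(A,b)$ is controllable. By (P1) and compactness, $h=\psi_0\circ T$ on $\mathcal O$ for a continuous $\psi_0:K\to\mathbb R$. The exact readouts are the bounded continuous extensions of $\psi_0$. They exist by Tietze's theorem.

### C. Proof of Proposition 2

We need a chain rule on the possibly singular set $K$. It relies on the following lemma, whose proof follows the stratification method of A. P. Morse [14].

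**Lemma 2.** *Let $\nu\ge2$ be an integer, let $V\subset\mathbb R^d$ be open, and let $F:V\to\mathbb R^N$ be $C^{(d+1)\nu}$. Then $V$ is a countable union of compact sets $\Sigma$, each with a constant $C$ such that, for $x,x'\in\Sigma$,*
$$\operatorname{dist}\big(F(x')-F(x),\operatorname{Im}dF(x)\big)\le C|x'-x|\,|F(x')-F(x)|+C|x'-x|^\nu.\tag{5}$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. If $e$ is a $C^1$ embedding and (5) holds for $F\circ e$ on a compact set $\Sigma$, then it holds for $F$ on $e(\Sigma)$. Indeed, $e$ is bi-Lipschitz on $\Sigma$ and $\operatorname{Im}d(F\circ e)\subset\operatorname{Im}dF$.

It suffices to cover each set $V_k=\{\operatorname{rank}dF=k\}$ near each of its points. There we choose coordinates $(\xi,\eta)\in\mathbb R^k\times\mathbb R^{d-k}$ on a neighborhood of a compact box, such that $\xi$ consists of $k$ components of $F$. Then $\partial_\eta F=0$ on $V_k$.

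Let $\Sigma$ be the set of points of the box where $\partial_\eta F$ vanishes with all its derivatives up to order $\nu-1$. For $x=(\xi,\eta)$ and $x'=(\xi',\eta')$ in $\Sigma$, we pass through $(\xi',\eta)$ and use Taylor's formula:
$$F(x')-F(x)=\partial_\xi F(x)(\xi'-\xi)+O(|\xi'-\xi|^2)+O(|x'-x|^\nu).$$
Since $|\xi'-\xi|^2\le|x'-x|\,|F(x')-F(x)|$, this gives (5).

At any other point of $V_k$ in the box, some derivative $g$ of order at most $\nu-2$ of an entry of $\partial_\eta F$ satisfies $g=0$ and $dg\neq0$. These points lie in finitely many hypersurfaces of class $C^{d\nu}$. The induction hypothesis applies to countably many parametrizations covering them. ∎

Now let $z,u$ be as in Proposition 2, and fix $\mu>c$. By (P1), $T_\mu=\sigma\circ T$ on $\mathcal O$ for a continuous $\sigma:K\to\mathbb R$. We show that the continuous function
$$E(t)=\sigma(z(t))+\int_0^t\big(\mu\sigma(z(s))-u(s)\big)\,ds$$
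is constant.

*Step 1: a local estimate.* Apply Lemma 2 to $F=(T,T_\mu)$ with $\nu=n+1$. For each $j$, the set of $x$ where (P2) has a solution with $|q|\le j$ is closed. Thus $\mathcal O$ is a countable union of compact sets $\Sigma$ on which (5) holds and $q=q(x)$ can be chosen bounded.

Take $x,x'$ in such a $\Sigma$ with $|x'-x|\le\rho$, and put
$$R=T_\mu(x')-T_\mu(x)-q(x)\big(T(x')-T(x)\big).$$
The row $(-q(x),1)$ annihilates $\operatorname{Im}dF(x)$. So (5) gives
$$|R|\le C\rho\big(|T(x')-T(x)|+|R|\big)+C\rho^{n+1},$$
and for small $\rho$ the term $C\rho|R|$ can be absorbed.

Suppose that $z(t)=T(x)$ and $z(t')=T(x')$, with $t\le t'$. By (4) and (P2), $qAz(t)=-\mu\sigma(z(t))$. Since $qb=1$,
$$E(t')-E(t)=R+\int_t^{t'}\Big(qA\big(z(s)-z(t)\big)+\mu\big(\sigma(z(s))-\sigma(z(t))\big)\Big)ds .$$
As $z$ is Lipschitz, we obtain
$$|E(t')-E(t)|\le\big(\omega(t'-t)+C\rho\big)(t'-t)+C\rho^{n+1}.\tag{6}$$
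Here $\omega$ is nondecreasing with $\omega(0^+)=0$. Both $\omega$ and $C$ depend on $\Sigma$ but not on $\rho$.

*Step 2: summation.* Let $P$ be the closed set of times in $[0,\tau]$ near which $E$ is not constant, and suppose that $P\ne\emptyset$. By Baire's theorem, there exist one of the sets $\Sigma$ and an interval $I$, open in $[0,\tau]$, such that $P\cap I\neq\emptyset$ and $z(P\cap I)\subset T(\Sigma)$.

Let $a<a'$ belong to $P\cap I$. Cover $\Sigma$ by $N\le C\rho^{-n}$ compact subsets $\Sigma_l$ of diameter at most $\rho$. The closed sets $P_l=P\cap[a,a']\cap z^{-1}(T(\Sigma_l))$ cover $P\cap[a,a']$.

Start with $t_1=a\in P_{l_1}$. Given $t_i\in P_{l_i}$, put $t_i'=\max P_{l_i}$, and stop if $t_i'=a'$. Otherwise put $t_{i+1}=\inf\big(P\cap(t_i',a']\big)$, and choose $l_{i+1}$ such that $t_{i+1}$ lies in the closure of $P_{l_{i+1}}\cap(t_i',a']$.

The $t_i'$ increase strictly, so no index $l$ is repeated and there are at most $N$ steps. Also $E(t_{i+1})=E(t_i')$, because $(t_i',t_{i+1})$ does not meet $P$. Summing (6) over the intervals $[t_i,t_i']$ and letting $\rho\to0$ gives
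$$|E(a')-E(a)|\le\omega(a'-a)\,(a'-a).$$

This extends to all $a<a'$ in $I$: either $[a,a']$ misses $P$, or we replace $a,a'$ by the first and last points of $P\cap[a,a']$. Thus $E'=0$ on $I$, contradicting $P\cap I\ne\emptyset$. So $E$ is constant.

*Step 3: conclusion.* Choose $x_0,x\in\mathcal O$ with $T(x_0)=z(0)$ and $T(X(x,\tau))=z(\tau)$. Since $E$ is constant, for every $\mu>c$,
$$T_\mu(X(x,\tau))=e^{-\mu\tau}T_\mu(x_0)+\int_0^\tau e^{-\mu s}u(\tau-s)\,ds .$$
Both sides are Laplace transforms of bounded functions. Comparing these functions on $[0,\tau]$ gives $u(t)=h(X(x,t))$ almost everywhere. Then $z(t)$ and $T(X(x,t))$ solve the same linear equation and agree at $\tau$, so they coincide. ∎

### D. Proof of Theorem 1

Proposition 1 gives $3\Rightarrow2\Rightarrow1$. We now assume predictability and $m\ge2n+2$. By (P1), the formula $\Phi_t(T(x))=T(X(x,t))$ defines a continuous flow on $K$. Proposition 2 becomes:

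**(R)** Every solution of $\dot z=Az+bu$, with $u$ bounded, follows $\Phi$ as long as it stays in $K$.

It remains to choose the readout so that no solution leaves $K$.

#### 1) Notation

Let $\mathcal C$ be the space of bounded continuous functions on $\mathbb R^m$ with the sup norm. Let $\mathcal R\subset\mathcal C$ be the closed set of exact readouts. For $\chi\in\mathcal C$, a *$\chi$-solution* is a solution of $\dot z=Az+b\chi(z)$; it extends to all times. We write
$$N_\rho=\{z:\operatorname{dist}(z,K)\le\rho\},\qquad D^\tau=\bigcup_{0\le t\le\tau}\Phi_t(D)\quad\text{for }D\subset K .$$

For compact $D\subset\mathbb R^m$, let $\mathcal U(D,\tau,\varepsilon)$ be the set of $\chi\in\mathcal C$ such that every $\chi$-solution starting in $D$ stays at distance less than $\varepsilon$ from $K$ on $[0,\tau]$. By Ascoli's theorem, this condition is *open*: it persists under small changes of $\chi$ and small enlargements of $D$.

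We call $\chi\in\mathcal C$ *non-returning* if it is $C^1$ and no nonconstant $\chi$-solution meets $K$ at two different times. Such a function need not be an exact readout.

#### 2) General position

**Lemma 3.** *Let $\mathcal B$ be a separable Banach space, $d\le m$, $H:\mathcal B\times\mathbb R^d\to\mathbb R^m$ a $C^1$ map, and $\Gamma\subset\mathbb R^d$ a closed set. Assume that $\partial_wH(\pi,w)$ has rank less than $m$ whenever $w\in\operatorname{int}\Gamma$. Then, for a residual set of $\pi$, there is no $w\in\Gamma$ at which $H(\pi,w)=0$ and $\partial_\pi H(\pi,w)$ is onto.*

*Proof.* Adding dummy variables, we may take $d=m$. The open set where $\partial_\pi H$ is onto is a countable union of products $\mathcal B_1\times Q$ of a closed ball and a compact cube. For each product, the set of $\pi\in\mathcal B_1$ such that $H(\pi,\cdot)$ has a zero in $Q\cap\Gamma$ is closed. We show that it contains no nonempty open set $\mathcal V$.

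Suppose that it does, and take $\pi_0\in\mathcal V$. By compactness, there is a finite-dimensional subspace $L$ such that $\partial_\pi H|_L$ is onto near $\{\pi_0\}\times Q$. There, the zeros of $H$ with $\pi\in\pi_0+L$ form a $C^1$ manifold of dimension $\dim L$. Apply Sard's theorem, in its equidimensional $C^1$ form, to the projection of this manifold on $\pi_0+L$. We obtain $\pi_1\in\mathcal V$ such that $\partial_wH$ is invertible at all zeros of $H(\pi_1,\cdot)$ in $Q$.

For $\pi$ near $\pi_1$, the zeros in $Q$ then lie on finitely many $C^1$ branches $w_i(\pi)$. Along them, $\partial_wH$ is invertible and $dw_i=-(\partial_wH)^{-1}\partial_\pi H$ is onto. So each $w_i$ is an open map that avoids $\operatorname{int}\Gamma$. The sets $w_i^{-1}(\Gamma)=w_i^{-1}(\partial\Gamma)$ are therefore nowhere dense. They cannot cover a neighborhood of $\pi_1$, a contradiction. ∎

From now on, $\mathcal B$ is the separable Banach space of $C^1$ functions on $\mathbb R^m$ that vanish at infinity together with their gradient.

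**Lemma 4.** *Let $\chi,\kappa\in\mathcal C$ be $C^1$, and let $\mathcal Z(\pi,z_0,t)$ be the $(\chi+\kappa\pi)$-solution from $z_0$, for $\pi\in\mathcal B$. Suppose that $t>0$, that this solution is injective on $[0,t)$, and that $\kappa$ is not identically zero along it on $[0,t]$. Then $\partial_\pi\mathcal Z(\pi,z_0,t)$ is onto.*

*Proof.* The vector field is $C^1$ in $(\pi,z)$, so $\mathcal Z$ is $C^1$. Write $z(s)$ for the solution; its velocity never vanishes. Choose $s_0\in(0,t)$ with $\kappa(z(s_0))\ne0$ and $z(s_0)\ne z(t)$. For a small interval $J$ around $s_0$, every smooth $v$ supported in $J$ equals $(\kappa\varpi)\circ z$ on $[0,t]$ for some $\varpi\in\mathcal B$.

The derivative of $\mathcal Z$ in the direction $\varpi$ is $\xi(t)$, where
$$\dot\xi=(A+bF(s))\xi+bv(s),\qquad\xi(0)=0,\qquad F(s)=d(\chi+\kappa\pi)(z(s)).$$
Let a row vector $\eta(t)$ annihilate all these derivatives, and extend it by $\dot\eta=-\eta(A+bF)$. Then $\eta b=0$ on $J$, so $\dot\eta=-\eta A$ on $J$. Differentiating gives $\eta A^kb=0$ for all $k$. Controllability yields $\eta=0$. ∎

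**Lemma 5.** *Non-returning functions are dense in $\mathcal C$.*

*Proof.* The $C^1$ functions are dense in $\mathcal C$; fix one, $\chi$. With $\kappa=1$, apply Lemma 3 to
$$H(\pi,(x,x',t))=\mathcal Z(\pi,T(x),t)-T(x'),\qquad\Gamma=\mathcal O\times\mathcal O\times\mathbb R .$$
The rank assumption holds because $2n+1<m$.

Suppose that a nonconstant $(\chi+\pi)$-solution starts in $K$ and returns to $K$ at a time $t>0$. If it is not injective on $[0,t)$, it is periodic, and we replace $t$ by its least period. By Lemma 4, we obtain a zero of $H$ in $\Gamma$ where $\partial_\pi H$ is onto. Hence $\chi+\pi$ is non-returning for a residual set of $\pi$. ∎

#### 3) Changing a readout near $K$

**Lemma 6.** *Let $D\subset K$ be compact, let $\chi\in\mathcal U(D^\tau,\tau,\varepsilon)$ be non-returning, and let $M>0$. For all small $\rho>0$, every $\varphi\in\mathcal C$ with $\|\varphi\|\le M$ and $\varphi=\chi$ outside $N_\rho$ belongs to $\mathcal U(D,\tau,\varepsilon)$.*

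*Proof.* Otherwise there exist $\rho_j\to0$, corresponding functions $\varphi_j$, and $\varphi_j$-solutions $z_j$ from $D$ that reach distance $\varepsilon$ from $K$ during $[0,\tau]$. Along a subsequence, $z_j\to z$ uniformly and $\varphi_j(z_j)\to u$ weakly-$*$ in $L^\infty$. Then $\dot z=Az+bu$, $z(0)\in D$, and $z$ reaches distance $\varepsilon$. Moreover, $z$ is a $\chi$-solution whenever it is outside $K$.

Let $s$ be the last time in $[0,\tau]$ with $z(s)\in K$. An excursion from $K$ before $s$ would be a nonconstant $\chi$-solution with both ends in $K$. So $z([0,s])\subset K$, and (R) gives $z(s)\in D^\tau$. On $[s,\tau]$, $z$ is then a $\chi$-solution from $D^\tau$, which cannot reach distance $\varepsilon$. This is a contradiction. ∎

#### 4) Single orbits and regular points

**Lemma 7.** *Let $D\subset K$ be compact, with $\psi_0$ Lipschitz on $D^{2\tau}$. For all $\psi\in\mathcal R$ and $\delta,\varepsilon>0$, there exists a non-returning $\chi\in\mathcal U(D^\tau,\tau,\varepsilon)$ with $\|\chi-\psi\|<\delta$. The Lipschitz assumption holds in two cases:*

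- *(a) $D$ is a point and $\tau=1$;*
- *(b) $D=T(V\cap\mathcal O)$, where $V$ is a small closed ball around a point at which $dT$ has rank $n$, and $\tau$ is small.*

*Proof.* Take a Lipschitz extension of $\psi_0|_{D^{2\tau}}$. It is close to $\psi$ near $D^{2\tau}$. Patching it with a smooth approximation of $\psi$ gives a locally Lipschitz function, within $\delta/2$ of $\psi$ and equal to $\psi_0$ on $D^{2\tau}$. By uniqueness, its solutions from $D^\tau$ follow $\Phi$ on $[0,\tau]$. Openness and Lemma 5 now give $\chi$.

In case (a), write $D=\{z\}$. The curve $\gamma(t)=\Phi_t(z)$ and the function $\psi_0\circ\gamma$ are smooth. If $\dot\gamma(t_0)=0$, then (R), applied to the constant curve $\gamma(t_0)$, shows that $\gamma$ is constant. Otherwise $\gamma$ is an immersion, injective or periodic. Then $D^2$ lies in an embedded compact arc or circle, on which $\psi_0$ is Lipschitz.

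In case (b), $T$ is bi-Lipschitz on a ball $V_1$ around the point. It suffices to choose $V$ and $\tau$ such that $X(V,[0,2\tau])\subset V_1$. ∎

#### 5) Singular points

Define the compact sets
$$\mathcal O_s=\{x\in\mathcal O:\operatorname{rank}dT(x)<n\},\qquad\mathcal O_*=X(\mathcal O_s,[0,1]).$$

**Lemma 8.** *The rank of $dT$ is less than $n$ on the interior of $\mathcal O_*$.*

*Proof.* By (P2) and injectivity of the Laplace transform, $\ker dT(x)$ consists of the vectors $v$ with $\partial_x[h(X(x,t))]v=0$ for all $t\le0$. Hence $\mathcal O_s$ is backward invariant, and $\mathcal O_*=X(\mathcal O_s,1)$.

If the lemma fails, $T$ is injective on an open ball $V\subset\mathcal O_*$. The open set $X(V,-1)$ lies in $\mathcal O_s$. Near a point of this set where the rank of $dT$ is largest, the rank is constant and less than $n$. So $X(V,-1)$ contains points $x_1\ne x_2$ with $T(x_1)=T(x_2)$. Applying $\Phi_1$ gives $T(X(x_1,1))=T(X(x_2,1))$, contradicting injectivity on $V$. ∎

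**Lemma 9.** *Fix $\psi\in\mathcal R$ and $\delta>0$. For every compact $D\subset T(\mathcal O_*)$ and every $\varepsilon>0$, there exists a non-returning $\chi\in\mathcal U(D,1,\varepsilon)$ with $\|\chi-\psi\|<\delta$.*

*Proof.* By openness and Lemma 5, the non-returning property can be added at the end. We use induction on $k\in\{-1,0,\dots,m\}$, for sets $D$ contained in finitely many affine subspaces of dimension at most $k$. For $k=-1$, $D$ is empty and $\chi=\psi$ suffices. The case $k=m$ is the lemma.

*Step 1: small pieces.* For $z\in D$, Lemma 7(a), openness and continuity of $\Phi$ give a compact neighborhood $D_z$ of $z$ in $K$ and a non-returning $\chi_z\in\mathcal U(D_z^1,1,\varepsilon)$ with $\|\chi_z-\psi\|<\delta$.

Take a cubical grid, and let $D_1,\dots,D_J$ be the nonempty intersections of $D$ with its closed cubes. We choose the mesh so small that each $D_j$ lies in some $D_z$, and we write $\chi_j$ for the corresponding function. We also position the grid so that none of its hyperplanes contains one of the given affine subspaces.

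Let $B$ be the part of $D$ on the grid hyperplanes. It is compact, it lies in finitely many affine subspaces of dimension at most $k-1$, and it contains $D_i\cap D_j$ for $i\ne j$. Choose $\rho\in(0,\varepsilon)$ such that Lemma 6 applies to every pair $(D_j,\chi_j)$, with $M=\|\psi\|+\delta$.

*Step 2: a common function near $K$.* By induction, there exists a non-returning $\chi_0\in\mathcal U(B,1,\rho/2)$ with $\|\chi_0-\psi\|<\delta$. For some open set $W\supset B$, the $\chi_0$-solutions from $W$ stay in $N_{\rho/2}$ on $[0,1]$. The compact sets $D_j'=D_j\setminus W$ are pairwise disjoint.

Take a smooth $\kappa:\mathbb R^m\to[0,1]$ that vanishes exactly on $N_{\rho/2}$ and equals $1$ outside $N_\rho$. For $\pi=(\pi_1,\dots,\pi_J)\in\mathcal B^J$, put
$$\varphi_j=(1-\kappa)\chi_0+\kappa\chi_j+\kappa\pi_j .$$
For small $\pi$, Lemma 6 and openness give $\varphi_j\in\mathcal U(D_j,1,\varepsilon)$ and $\|\varphi_j-\psi\|<\delta$. Let $\mathcal Z_j$ denote the $\varphi_j$-solutions, and let $S_j=\mathcal Z_j(\pi_j,D_j',[0,1])$.

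*Step 3: separating the sets $S_j$.* For $i\neq j$, consider
$$H(\pi,(x,x',t,t'))=\mathcal Z_i(\pi_i,T(x),t)-\mathcal Z_j(\pi_j,T(x'),t'),\qquad\Gamma=\mathcal O_*\times\mathcal O_*\times\mathbb R^2 .$$
Here $d=2n+2\le m$. On $\operatorname{int}\Gamma$, Lemma 8 gives $\operatorname{rank}\partial_wH\le2n+1<m$. So we can fix a small $\pi$ that satisfies the conclusion of Lemma 3 for all pairs $i\ne j$.

Suppose that $z\in S_i\cap S_j$. Write
$$z=\mathcal Z_i(\pi_i,T(x),t)=\mathcal Z_j(\pi_j,T(x'),t'),$$
with $x,x'\in\mathcal O_*$, $T(x)\in D_i'$ and $T(x')\in D_j'$. Taking $t,t'\ge0$ minimal, both arcs are injective.

If one of the arcs leaves $N_{\rho/2}$, Lemma 4 shows that $\partial_\pi H$ is onto at this zero, which is excluded. Otherwise both arcs are $\chi_0$-solutions. By uniqueness, the distinct points $T(x)$ and $T(x')$ of $K$ then lie on one $\chi_0$-solution. This is impossible, since $\chi_0$ is non-returning. So the compact sets $S_j$ are pairwise disjoint.

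*Step 4: patching.* Take a smooth partition of unity $(\vartheta_j)_{j\le J}$ on $\mathbb R^m$ with $\vartheta_j=1$ on $S_j$, and set $\chi=\sum_j\vartheta_j\varphi_j$. This function is $C^1$ and satisfies $\|\chi-\psi\|<\delta$. It equals $\chi_0$ on $N_{\rho/2}$ and $\varphi_j$ on $S_j$.

By uniqueness, on $[0,1]$, the $\chi$-solutions from $D\cap W$ are $\chi_0$-solutions, and those from $D_j'$ are $\varphi_j$-solutions. Hence $\chi\in\mathcal U(D,1,\varepsilon)$. ∎

#### 6) Construction of the readout

Put $K_0=T(\mathcal O_s)$ and $\tau_0=1$, so that $K_0^{\tau_0}=T(\mathcal O_*)$. Cover the rest of $K$ by countably many sets $K_i$, with times $\tau_i>0$, as in Lemma 7(b).

Fix $i\ge0$, $\psi\in\mathcal R$ and $\delta,\varepsilon>0$. Lemma 9 (for $i=0$) or Lemma 7 (for $i\geq1$) gives a non-returning $\chi\in\mathcal U(K_i^{\tau_i},\tau_i,\varepsilon)$ with $\|\chi-\psi\|<\delta$. Let $\kappa:\mathbb R^m\to[0,1]$ be continuous, equal to $0$ on $K$ and to $1$ outside $N_\rho$. The function $(1-\kappa)\psi+\kappa\chi$ is an exact readout within $\delta$ of $\psi$. For small $\rho$, it belongs to $\mathcal U(K_i,\tau_i,\varepsilon)$ by Lemma 6.

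Thus each $\mathcal R\cap\mathcal U(K_i,\tau_i,1/k)$ is open and dense in the complete space $\mathcal R$. By Baire's theorem, their intersection over $i$ and $k$ is dense. For $\psi$ in this intersection, every $\psi$-solution starting in $K$ stays in $K$ for a positive time. Since $K$ is closed, it stays there for all positive times.

It remains to smooth such a $\psi$ outside $K$. As $\psi\in\mathcal U(K,1,1/k)$, this set contains a closed ball around $\psi$ of radius $r_k>0$, and we may take $r_k\downarrow0$. A partition of unity on $\mathbb R^m\setminus K$ gives $\tilde\psi\in\mathcal R$, smooth outside $K$ and arbitrarily close to $\psi$, such that $|\tilde\psi-\psi|\le r_k$ on $N_{1/k}$ for every $k$.

Truncating $\tilde\psi-\psi$ at $\pm r_k$ shows that $\tilde\psi$ agrees on $N_{1/k}$ with an element of $\mathcal U(K,1,1/k)$. So no $\tilde\psi$-solution from $K$ reaches distance $1/k$ within time $1$, for any $k$. Hence no $\tilde\psi$-solution leaves $K$.

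From any initial state, the $\tilde\psi$-solution is unique until it first meets $K$, because the vector field is smooth outside $K$. Afterwards it stays in $K$, and it follows $\Phi$ by (R). It is global because $\tilde\psi$ is bounded. This proves (W1), and with it statement 3 and the density assertion. ∎
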